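# The Asymptotic Capacity of Perfectly Secure Steganography from Many Simultaneous Speakers to a Model-Free Receiver

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asymmetric resource scenario, a message is hidden in the output of a generative model and is extracted without the model or its prefix. We determine, asymptotically, how much a crowd can transmit in this way when everyone speaks at once.

There are $K$ speakers, each of whom knows only their own model and does not hear the others. Their real-valued signals have power at most $1$ and entropy power at least $P\in(0,1)$, and the sum of their cover signals has power at most $K$. The receiver hears the sum in white Gaussian noise of variance $N$. Capacity is the total rate, in nats per sample, that can be guaranteed for all such models.

If the signals must *jointly* have exactly their cover distribution, the capacity for $N\ge1$ is
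$$\tfrac12\log\Big(1+\frac{KP}{N+K(1-P)}\Big)+O(N^{-1/6}),$$
with a constant depending only on $P$. It is therefore bounded however large the crowd is. If only each signal *separately* must have its cover distribution, the capacity for fixed $P$ and $N$ is $\frac P2\log\frac{K}{\log K}+O(1)$ as $K\to\infty$. Both lower bounds use polynomial-time decoders. The first encoder calls its model once per sample, while the second is not claimed to be efficient.

## 1. Introduction

Steganography lets a sender communicate in front of a censor by making the transmission look like ordinary content. With a generative model, the resemblance can be exact. Many secure constructions, however, require the receiver to run the sender's model on the sender's prefix.

Bai, Yang, Pang, Xu, Yang and Huang [1] studied the asymmetric resource scenario, in which the receiver has only a key. Their motivating receiver is a prisoner who overhears a conversation. Their paper ends by proposing to handle several people who speak simultaneously, with the messages extracted from the mixed audio. We study the limits of that proposal. Two difficulties arise that a single sender does not face.

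**Unknown interference.** Part of each voice is dictated by its model and prefix. A model-free receiver cannot subtract this part, and its power grows with the number of speakers. No speaker knows the total, so any cancellation must be distributed.

**Detectable coordination.** Speakers who share a key can shape their signals in a common way. Each signal may then be perfectly distributed while pairs of signals are not. The single-sender definition of security thus has two extensions: *individual* security against a censor who inspects one speaker, and *joint* security against a censor who compares recordings.

We work with real-valued signals of power at most $1$ and entropy power at least $P$, where the sum of the cover signals has power at most $K$. The signals are added in Gaussian noise of variance $N$. Speakers neither hear one another nor know one another's models. Rates are worst-case over the models, and $Q=1-P$. We prove the following.

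1. **A ceiling under joint security.** For all $K$ and all $N\ge1$, the capacity exceeds $\frac12\log(1+KP/(N+KQ))$ by at most $30/(QN^{1/6})$. This holds for arbitrary shared keys and unbounded computation. Inverse-transform sampling with independent keys attains the main term (Theorem 1).
2. **Unbounded capacity under individual security.** Without changing the law of their own signal, every speaker can clear a common secret subspace of any relative dimension below $P$. For fixed $P$ and $N$ this gives the rate $\frac P2\log(K/\log K)-O(1)$, which is optimal up to an additive constant (Theorem 2).
3. **An explicit test that separates the two notions.** Every individually secure system that beats the upper bound of Theorem 1 changes the mean of one fixed statistic of some pair of speakers (Section 3.3.4).

## 2. Background and Related Work

### 2.1 Preliminaries

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_1$ for the sum of singular values. Terms $o_{\mathbb P}(\cdot)$ refer to convergence in probability. The letters $Z,Z',Z''$ denote standard Gaussian vectors.

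#### 2.1.1 Channel

A model together with its prefix is a probability density $\mu$ on $\mathbb R^n$. If the speakers emit $X_1,\dots,X_K$, the receiver hears
$$Y=X_1+\dots+X_K+\sqrt N Z,$$
where $Z$ is independent of everything else. The parameters $K$, $N>0$ and $P\in(0,1)$ stay fixed as $n\to\infty$.

**Definition 1 (Admissible models).** For $0<\epsilon<P$, let
$$\mathcal T_\epsilon(\mu)=\big\{x:\ |x|^2\le(1+\epsilon)n,\ \ \mu(x)\le(2\pi e(P-\epsilon))^{-n/2}\big\}.$$
A sequence of tuples $(\mu_1,\dots,\mu_K)$, indexed by $n$, is *admissible* if the following holds for independent $X_i\sim\mu_i$ and every such $\epsilon$. With probability tending to $1$, each $X_i$ lies in $\mathcal T_\epsilon(\mu_i)$ and $|\sum_iX_i|^2\le(K+\epsilon)n$.

Each voice thus has entropy rate at least $\frac12\log(2\pi eP)$. No stationarity, Gaussianity or bound on memory is assumed.

#### 2.1.2 Standard Tools

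**(T1) Heat flow** [2, 3]. Let $S\in\mathbb R^n$ have finite second moment, and let $p_t$ be the density of $Y_t=S+\sqrt tZ$. Put $\rho=-\nabla\log p_t$ and $H=\nabla\rho$, both evaluated at $Y_t$. Define $j(t)=\mathbb E|\rho|^2$ and $D(t)=\mathbb E\|H\|^2$. Then $j(t)\le n/t$, $j'=-D$, and
$$h(Y_s)=\frac n2\log(2\pi es)+\frac12\int_s^\infty\Big(\frac nt-j(t)\Big)dt.$$
Also $\mathbb E\rho=0$, and the matrix $J=\mathbb E\rho\rho^T$ satisfies $\mathbb EH=J$ and $\mathbb E\rho Z^T=\sqrt tJ$.

**(T2) Gaussian variance bounds** [2]. We have $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$. If $Z=\sqrt aZ'+\sqrt{1-a}Z''$ with $Z',Z''$ independent, then $\operatorname{Var}\mathbb E[f(Z)\mid Z']\le a\operatorname{Var}f(Z)$.

**(T3) Lévy's inequality** [4]. A $1$-Lipschitz function on the unit sphere of $\mathbb R^m$ differs from its median by at least $\tau$ with probability at most $2e^{-(m-2)\tau^2/2}$.

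**(T4) Strassen's theorem** [5]. Let $\mu,\nu$ be probability measures on Polish spaces, and let $\Gamma$ be a closed relation between the spaces. If $\mu(E)\le\nu(\Gamma(E))+\zeta$ for all open $E$, then some coupling of $\mu$ and $\nu$ gives $\Gamma$ probability at least $1-\zeta$.

**(T5) Mirsky's inequality** [6]. Ordered singular values satisfy $\sum_\ell|\sigma_\ell(A)-\sigma_\ell(B)|\le\|A-B\|_1$.

### 2.2 Related Work

#### 2.2.1 Theoretical Steganography and Coding

Our security definitions follow Cachin [7] and Hopper, Langford and von Ahn [8]. Capacities for one sender under an exact distribution constraint are studied by Wang and Moulin [9] and, for generative models, in [10, 11]. Arumugam and Bloch [12] treat covert communication with many senders. There the innocent behavior is silence, and the throughput is of order $\sqrt n$.

The closest model is the dirty multiple-access channel, the multi-user form of Costa's problem [13]. Each sender knows one component of the interference and obeys a power constraint. Philosof, Zamir, Erez and Khisti [14] analyze infinitely strong interference using lattices. Wang [15] treats finite interference up to a gap that depends on $K$. Neither work imposes a cover distribution.

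#### 2.2.2 Practical Steganography

Model-free decoding for one sender appears in [1, 16, 17]. Driving an inverse-transform sampler with keyed randomness and then correlating with that randomness is an idea used in [1, 18, 19], and our first construction is its continuous form. Cancelling a host signal along secret directions goes back to improved spread spectrum [20]. Audio steganography that survives mixing has been studied empirically in [21].

#### 2.2.3 Sources of the Techniques

Lemma 1 combines random rotation with Forney's concatenation [22]. Lemma 2 adapts Knothe's proof of the Brunn–Minkowski inequality [23]. The slicing process behind Lemma 3 was suggested by Eldan's stochastic localization [24]. The threshold at which a random subspace meets a *convex* cone is known [25], but our sets are arbitrary.

Lemma 4 starts from the projection method of Johnson and Barron [26]. The high-dimensional entropy bounds in [27, 28] assume log-concavity or a Poincaré inequality. The output of an arbitrary encoder need not satisfy either.

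## 3. Method

### 3.1 Settings of the Multi-Speaker Scenario

Picture a prisoner whose window opens onto a yard. Several friends talk there at the same time, each with a different message for him. He hears only the mixture. The guard knows what each friend would normally say and may record each of them separately.

**Definition 2 (Multi-speaker steganography).** For each $n$, a system consists of three measurable, possibly randomized, procedures.

- **KeyGen** gives a fresh key $k$ to the speakers and the receiver.
- **Encode**$_i(k,\mu_i,m_i)$ outputs $X_i\in\mathbb R^n$, using private coins.
- **Decode**$(k,Y)$ outputs estimates of $m_1,\dots,m_K$.

The key is independent of the models and messages, and its length is unrestricted. Running times count real arithmetic operations.

**Definition 3 (Security).** A system is *individually secure* if $X_i\sim\mu_i$ for every $i$, all models and all messages. It is *jointly secure* if, moreover, $(X_1,\dots,X_K)\sim\mu_1\otimes\dots\otimes\mu_K$. Probabilities are over the key and the private coins.

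**Definition 4 (Correctness and capacity).** Let the messages be independent, with $m_i$ uniform on a set of size at least $e^{nR_i}$. A system *achieves* the rate $\sum_iR_i$ if its probability of any decoding error tends to $0$ for every admissible sequence of models. The suprema of achievable rates under the two security notions are $C_{\rm ind}$ and $C_{\rm joint}$.

### 3.2 Steganography in the Multi-Speaker Scenario

#### 3.2.1 Codewords and Decoding

Both constructions first turn each message into a Gaussian vector in $\mathbb R^d$. Let $c_i$ map messages to the sphere of radius $\sqrt d$. The key contains independent Haar orthogonal matrices $O_i$ and independent variables $\chi_i$ distributed as $|Z|$. Speaker $i$ computes
$$U_i=\chi_i\,O_i\,c_i(m_i)/\sqrt d.$$
For every choice of messages, the $U_i$ are independent standard Gaussian vectors.

**Lemma 1.** Fix $s,\nu>0$ and $0<R<\frac12\log(1+Ks/\nu)$. There are codes $c_i$ carrying at least $dR$ nats in total, and a polynomial-time decoder, with the following property. Suppose that $V\in\mathbb R^d$ is conditionally independent of $(O_i,\chi_i)_i$ given the messages and $(U_i)_i$, and that
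$$|V|^2\le(\nu+Ks)d+o_{\mathbb P}(d),\qquad \langle V,U_i\rangle\ge\sqrt s\,d-o_{\mathbb P}(d)\quad\text{for all }i.$$
Then the decoder recovers all messages from $V$ and the key with probability tending to $1$.

*Proof.* Choose rates $0<R_i<\frac12\log\frac{\nu+is}{\nu+(i-1)s}$ with sum $R$. Decode in the order $K,\dots,1$. If the earlier decisions are correct, the decoder can form $V_i=V-\sqrt s\sum_{l>i}U_l$. Expanding the square gives
$$|V_i|^2\le(\nu+is)d+o_{\mathbb P}(d),\qquad\langle V_i,U_i\rangle\ge\sqrt s\,d-o_{\mathbb P}(d).$$
Pick $\sigma^2>(\nu+(i-1)s)/s$ with $R_i<\frac12\log(1+\sigma^{-2})$. With probability tending to $1$, the angle between $V_i$ and $U_i$ is acute and has tangent $\sigma'\le\sigma$.

Write $c=c_i(m_i)$. Given the messages, the $U_l$ and $V$, the matrix $O_i$ is Haar subject only to its value on $c$. So $O_i^TV_i$ is a positive multiple of $c+\sigma'\sqrt d\,\xi$, where $\xi$ is uniform on the unit sphere of $c^\perp$. We may couple $\xi$ with a standard Gaussian $Z$ so that $|\sqrt d\,\xi-Z|=o_{\mathbb P}(\sqrt d)$.

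Take $c_i$ to be a concatenated code. By Shannon's theorem, there is a constant-length inner code with equal-energy words and rate close to $\frac12\log(1+\sigma^{-2})$ whose maximal error at noise variance $\sigma^2$ is below $\epsilon$. It is decoded by maximum correlation. The outer code interleaves binary expander codes [29]. It corrects a fraction $2\epsilon$ of wrong blocks in polynomial time, and its rate tends to $1$ as $\epsilon\to0$.

The inner decision regions are convex cones, so the positive multiple is irrelevant. For a small constant $\tau>0$, with probability tending to $1$, at least a fraction $1-3\epsilon/2$ of the blocks of $c+\sigma Z$ lie at depth at least $\tau$ in the correct cone. So do all blocks of $c$. By convexity, the same fraction of blocks of $c+\sigma'Z$ do too. A perturbation of norm $o(\sqrt d)$ spoils only $o(d)$ further blocks, and the outer code corrects the rest. ∎

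#### 3.2.2 Construction 1: Independent Speakers

Take $d=n$ and let $\Phi$ be the standard normal distribution function. Given $U=U_i$, speaker $i$ generates sample $t$ as
$$x_t=F_t^{-1}(\Phi(U_t)),$$
where $F_t$ is the model's distribution function for the next sample given $x_1,\dots,x_{t-1}$. This costs one model call per sample. Write $X_i=T_i(U_i)$. The receiver applies Lemma 1 to $V=Y$.

#### 3.2.3 Construction 2: A Common Quiet Subspace

Fix $0<\delta<P$ and $0<a<(P-\delta)/(1-\delta)$, and take $d=\lfloor\delta n\rfloor$. The key also contains $\Pi$, the first $d$ rows of an independent Haar orthogonal $n\times n$ matrix. All speakers use the same $\Pi$.

Speaker $i$ sets $u_i=\sqrt{a/\delta}\,U_i$. Among all couplings of $X\sim\mu_i$ with the law of $\Pi$, the speaker takes a measurably selected minimizer of
$$\mathbb E\min\{1,\ |\Pi X-u_i|/\sqrt n\},\tag{1}$$
with $u_i$ held fixed. The speaker draws $X_i$ from this coupling, conditioned on the actual $\Pi$. The receiver applies Lemma 1 to $V=\Pi Y$.

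### 3.3 Properties of the Framework

#### 3.3.1 Security

In Construction 1, the numbers $\Phi(U_{i,t})$ are independent and uniform for every choice of messages. The construction is therefore jointly secure.

In Construction 2, $u_i$ is independent of $\Pi$. Given $u_i$, the pair $(X_i,\Pi)$ follows the chosen coupling, so $X_i\sim\mu_i$. The construction is therefore individually secure.

#### 3.3.2 Correctness

The first lemma shows that entropy alone forces a signal to correlate with the randomness that generated it.

**Lemma 2.** For admissible models, Construction 1 satisfies $\langle X_i,U_i\rangle\ge\sqrt P\,n-o_{\mathbb P}(n)$.

*Proof.* Drop the index $i$. The coordinate $T_t$ depends only on $u_1,\dots,u_t$ and is nondecreasing in $u_t$. Differentiating $F_t(T_t(u))=\Phi(u_t)$ gives, almost everywhere,
$$\mu(T(u))\prod_t\partial_tT_t(u)=\varphi(u),$$
where $\varphi$ is the standard Gaussian density on $\mathbb R^n$.

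Fix $0<c<\sqrt P$, and take $\lambda>0$ so large that $(\sqrt P+\lambda)^2>1+2\lambda c+\lambda^2$. Let $E$ be the set of $u$ with
$$\big||u|^2-n\big|\le\epsilon n,\qquad T(u)\in\mathcal T_\epsilon(\mu),\qquad\langle T(u),u\rangle\le cn.$$
On $E$, the geometric mean of the $\partial_tT_t$ is at least $g=\sqrt{P-\epsilon}\,e^{-\epsilon/2}$. Geometric means are superadditive, so $\prod_t(\partial_tT_t+\lambda)\ge(g+\lambda)^n$ there.

The map $u\mapsto T(u)+\lambda u$ is triangular and increasing in each diagonal variable. It sends $E$ into the ball of squared radius $nM$, where $M=(1+\epsilon)(1+\lambda^2)+2\lambda c$. Changing variables one coordinate at a time, starting with the last, gives
$$(g+\lambda)^n\operatorname{vol}(E)\le(2\pi eM)^{n/2}.$$
Since $\varphi\le(2\pi e)^{-n/2}e^{\epsilon n/2}$ on $E$, we get $\mathbb P(U\in E)\le(e^\epsilon M/(g+\lambda)^2)^{n/2}$. For small $\epsilon$ this tends to $0$. The first two conditions defining $E$ hold with probability tending to $1$, so the third holds with probability tending to $0$. ∎

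Joint security and admissibility give $|Y|^2\le(K+N)n+o_{\mathbb P}(n)$. Lemma 1 with $s=P$ and $\nu=N+KQ$ now yields
$$C_{\rm joint}\ge R_0:=\frac12\log\Big(1+\frac{KP}{N+KQ}\Big).\tag{2}$$

Construction 2 needs a geometric fact. For a Borel set $E$ in an $m$-dimensional affine space, let $p(E)$ be the squared radius of the $m$-dimensional ball with the same volume as $E$.

**Lemma 3.** Fix $0<\delta<P_0<1$ and $\zeta>0$. Let $E$ be a Borel subset of the unit ball of $\mathbb R^n$ with $p(E)\ge P_0$. Let $u\in\mathbb R^{\lfloor\delta n\rfloor}$ satisfy $|u|^2\le(P_0-\delta)/(1-\delta)$. Then
$$\mathbb P\big(\operatorname{dist}(u,\Pi E)<\zeta\big)\to1,$$
uniformly in $E$ and $u$.

The proof is in Appendix A. We use the lemma to show that the cost (1) vanishes.

Choose $a'>a$ and $\epsilon>0$ so that $a'\le(P_0-\delta)/(1-\delta)$ for $P_0=P-3\epsilon$. Fix $u$ with $|u|^2\le a'n$, fix $\zeta>0$, and let
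$$\Gamma=\{(x,\Pi):|\Pi x-u|\le\zeta\sqrt n\}.$$
Let $E$ be open and put $E'=E\cap\mathcal T_\epsilon(\mu_i)$. For large $n$ there are two cases.

- If $\mu_i(E')<\zeta$, then $\mu_i(E)\le2\zeta$.
- Otherwise $\operatorname{vol}(E')\ge\zeta(2\pi e(P-\epsilon))^{n/2}$. After scaling by $((1+\epsilon)n)^{-1/2}$, the set $E'$ lies in the unit ball and has $p\ge P_0$. Lemma 3 then gives $\mathbb P(\Pi\in\Gamma(E))\ge1-\zeta$.

By (T4), some coupling gives $\Gamma$ probability at least $1-2\zeta$. So the minimum of (1) tends to $0$, uniformly over these $u$.

Since $|u_i|^2/n\to a$ in probability, it follows that
$$\Pi Y=\sqrt{a/\delta}\sum_iU_i+\sqrt N\,\Pi Z+o_{\mathbb P}(\sqrt n).$$
Apply Lemma 1 with $s=a/\delta$ and $\nu=N$, and let $a$ approach its upper limit. This yields
$$C_{\rm ind}\ge\frac\delta2\log\Big(1+\frac{K(P-\delta)}{N\delta(1-\delta)}\Big)\qquad(0<\delta<P).\tag{3}$$

#### 3.3.3 The Entropy of the Interference

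For the upper bounds, we must show that the mixture remains uncertain even when the key and all messages are known. Variance alone does not imply this, because an encoder may put its signal on a lattice or a sparse codebook. The next lemma therefore uses the covariance that remains after a very noisy observation of each signal.

**Lemma 4.** Let $X_1,\dots,X_K\in\mathbb R^n$ be independent with finite second moments, and use the notation of (T1) for $S=\sum_iX_i$. For $0<L\le t$ and $0<\theta\le1$, put
$$C_i=\mathbb E\operatorname{Cov}(X_i\mid X_i+\sqrt LZ'),\qquad b=\operatorname{Tr}\Big(tI+\theta\sum_iC_i\Big)^{-1}.$$
Then
$$j(t)\le b+2\sqrt{\theta L(1+KL/t)\,D(t)\,b}.$$

*Proof.* Write $\sqrt tZ=\sqrt LZ'+\sqrt{t-L}Z''$ and $W_i=X_i+\sqrt LZ'$. Let $g_i=\mathbb E[\rho\mid X_i]$. The vectors $g_1,\dots,g_K$ and $\sqrt tJZ$ are the projections of $\rho$ onto mutually orthogonal subspaces of $L^2$. Hence
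$$j\ge t\|J\|^2+\theta\sum_i\mathbb E|g_i|^2.\tag{4}$$

Since $Y_t-W_i$ is independent of $(X_i,Z')$, we can write $\mathbb E[\rho\mid X_i,Z']=JW_i+e_i(W_i)$ for a function $e_i$. It satisfies
$$\nabla e_i(W_i)=\mathbb E[H\mid X_i,Z']-J,\qquad\mathbb E[e_i(W_i)\mid X_i]=g_i-JX_i.$$
The derivative may be taken in the Gaussian Sobolev sense, because $\rho$ and $H$ are square integrable.

Let $\eta_i^2=\mathbb E|JX_i+e_i(W_i)-g_i|^2$. Apply the two parts of (T2), entrywise and conditionally on $X_i$:
$$\eta_i^2\le L\,\mathbb E\big\|\mathbb E[H\mid X_i,Z']-J\big\|^2\le L\Big(\mathbb E\big\|\mathbb E[H\mid X_i]-J\big\|^2+\frac LtD\Big).$$
By Bessel's inequality, the first terms in the bracket sum over $i$ to at most $D$. So $\eta^2:=\sum_i\eta_i^2\le L(1+KL/t)D$.

The vector $-e_i(W_i)$ is an estimator of $JX_i$ from $W_i$. Its mean squared error is therefore at least $\operatorname{Tr}(JC_iJ)$, which gives
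$$\sqrt{\operatorname{Tr}(JC_iJ)}\le\sqrt{\mathbb E|g_i|^2}+\eta_i.$$
Put $M=tI+\theta\sum_iC_i$. Minkowski's inequality and (4) give $\|M^{1/2}J\|\le\sqrt j+\sqrt\theta\,\eta$. Finally,
$$j=\operatorname{Tr}J\le\|M^{-1/2}\|\,\|M^{1/2}J\|\le\sqrt{bj}+\eta\sqrt{\theta b}\le\frac{b+j}2+\eta\sqrt{\theta b}.\qquad∎$$

**Hard models.** Fix an individually secure system that achieves the rate $R$. Let $G_1,\dots,G_K$ be independent infinite sequences of standard Gaussians, truncated to length $n$. Set
$$\mu_i=\mathcal N(\sqrt Q\,G_i,\ PI).\tag{5}$$
These models are almost surely admissible. By dominated convergence, the decoding error averaged over $G$ tends to $0$.

From now on $G$ is random. Put $\Xi=(k,m_1,\dots,m_K)$, $Y_t=\sum_iX_i+\sqrt tZ$, and
$$\mathcal I_t=I(m_1,\dots,m_K;Y_t\mid k)=h(Y_t\mid k)-h(Y_t\mid\Xi).$$
The receiver does not see $G$, so Fano's inequality gives $R\le\liminf_n\mathcal I_N/n$.

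Given $\Xi$, or given $k$ alone, the pairs $(X_i,G_i)$ are independent and each $G_i$ is standard Gaussian. Security gives
$$\mathbb E|X_i|^2=n,\qquad\mathbb E\langle X_i,G_i\rangle=\sqrt Q\,n.\tag{6}$$

Apply (T1) conditionally on $\Xi$, and let $\bar j,\bar D$ be the averages of $j,D$. Since $h(Y_t\mid k)$ increases with $t$,
$$\mathcal I_s\le\mathcal I_{s'}+\frac12\int_s^{s'}\bar j(t)\,dt\qquad(s<s').\tag{7}$$

Define $C_i$ as in Lemma 4, conditionally on $\Xi$, and let $C=\frac1K\sum_iC_i$. For $0<r\le K/t$, put
$$\beta=\frac1n\,\mathbb E\operatorname{Tr}(I+rC)^{-1}\le1,\qquad\Delta(t)=\frac{t^2\bar D(t)}n.$$
Lemma 4 with $\theta=rt/K$, followed by Cauchy–Schwarz over $\Xi$, gives
$$\frac{t\,\bar j(t)}n\le\beta+2\sqrt{\frac{L(1+rL)\beta}{t}}\,\sqrt{\Delta(t)}.\tag{8}$$
We are free to choose $L$ and $r$ separately for each $t$.

The factor $\Delta$ is controlled on average. For $0<\alpha<1$, integration by parts with $\bar j'=-\bar D$ and $\bar j\le n/t$ gives $\int_s^\infty t^{-\alpha-1}\Delta\,dt\le s^{-\alpha}/\alpha$. By Cauchy–Schwarz,
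$$\int_s^\infty t^{-\alpha}\sqrt{\Delta(t)}\,\frac{dt}t\le\frac{s^{-\alpha}}\alpha.\tag{9}$$

It remains to relate $C$ to the models. Let $\hat X_i$ and $\hat G_i$ be the conditional means of $X_i$ and $G_i$ given $(W_i,\Xi)$. Define
$$A_i=\mathbb E[X_iG_i^T\mid\Xi],\qquad B_i=\mathbb E[(X_i-\hat X_i)G_i^T\mid\Xi],$$
and let $A$ and $B$ be their averages over $i$. We claim that
$$C\succeq BB^T,\qquad\mathbb E\|A-B\|_1\le n/\sqrt L.\tag{10}$$

For the first claim, regressing $X_i-\hat X_i$ on $G_i$ gives $C_i\succeq B_iB_i^T$. The average of the matrices $B_iB_i^T$ dominates $BB^T$.

For the second claim, a law with mean $v$ has relative entropy at least $|v|^2/2$ from the standard Gaussian. Hence
$$\mathbb E|\hat G_i|^2\le2I(G_i;W_i\mid\Xi)\le2I(X_i;W_i\mid\Xi)\le n/L.$$
Since $A_i-B_i=\mathbb E[\hat X_i\hat G_i^T\mid\Xi]$, we get $\mathbb E\|A_i-B_i\|_1\le\mathbb E|\hat X_i||\hat G_i|\le n/\sqrt L$.

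#### 3.3.4 Capacity under Joint Security

**Theorem 1.** In the setting of Definitions 1–4, let $0<P<1$, $Q=1-P$, $K\ge1$ and $N\ge1$. Then
$$0\le C_{\rm joint}-\frac12\log\Big(1+\frac{KP}{N+KQ}\Big)\le\frac{30}{Q\,N^{1/6}}.$$
For $0<N<1$ the lower bound still holds, and $C_{\rm joint}\le\frac12\log\frac1{QN}+\frac{30}Q$. In particular, $C_{\rm joint}$ is bounded in $K$ for every fixed $N>0$.

*Proof.* The lower bound is (2). For the upper bound, take a jointly secure system. Without conditioning on $\Xi$, the pairs $(X_i,G_i)$ are now independent, with $\mathbb EX_iG_i^T=\sqrt QI$. They are also independent given $\Xi$. Computing one expectation in both ways gives, for $i\ne l$,
$$\mathbb E\operatorname{Tr}(A_i^TA_l)=\mathbb E\big[\langle X_i,X_l\rangle\langle G_i,G_l\rangle\big]=Qn.\tag{11}$$
Bessel's inequality gives $\mathbb E\|A_i\|^2\le\mathbb E|X_i|^2=n$, and (6) gives $\mathbb E\operatorname{Tr}A=\sqrt Q\,n$. Therefore
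$$\mathbb E\|A-\sqrt QI\|^2=\mathbb E\|A\|^2-Qn\le n/K.$$
So the key can barely change the crowd's average linear response to its models. Together with (10), this gives
$$\mathbb E\|B-\sqrt QI\|_1\le n(L^{-1/2}+K^{-1/2}).$$

For $\sigma\ge0$, subtracting the two fractions shows that
$$\frac1{1+r\sigma^2}\le\frac1{1+rQ}+\frac{2\min(1,r)}{\sqrt Q}\,\big|\sigma-\sqrt Q\big|.$$
Apply this to the singular values of $B$, using $C\succeq BB^T$ and (T5):
$$\beta\le\frac1{1+rQ}+\frac{2\min(1,r)}{\sqrt Q}\big(L^{-1/2}+K^{-1/2}\big).$$

For $t\ge1$, choose $L=t^{1/3}$ and $r=\min(K/t,\,t^{1/6})$. Then $\min(1,r)K^{-1/2}\le\sqrt{r/K}\le t^{-1/2}$, so
$$\beta\le\frac1{1+rQ}+\frac{4t^{-1/6}}{\sqrt Q}.$$
This implies both $\beta\le t/(t+KQ)+5t^{-1/6}/Q$ and $r\beta\le5/Q$. The latter gives $L(1+rL)\beta/t\le6t^{-1/3}/Q$. Substituting in (8),
$$\frac{\bar j(t)}n\le\frac1{t+KQ}+\frac{5\,t^{-7/6}}Q\big(1+\sqrt{\Delta(t)}\big).$$
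Integrate over $t\ge N\ge1$, using (T1) and (9):
$$\frac1nh(Y_N\mid\Xi)\ge\frac12\log\big(2\pi e(N+KQ)\big)-\frac{30}{QN^{1/6}}.$$
Variances add given $k$, so $h(Y_N\mid k)\le\frac n2\log(2\pi e(N+K))$. Subtracting proves the upper bound for $N\ge1$.

For $N<1$, inequality (7) and $\bar j\le n/t$ give $\mathcal I_N\le\mathcal I_1+\frac n2\log(1/N)$. The bound just proved gives $\mathcal I_1/n\le\frac12\log(1/Q)+30/Q$. ∎

Suppose that $N\to\infty$ and $K/N\to\kappa\in[0,\infty]$. Theorem 1 then gives the exact limit
$$C_{\rm joint}\to\frac12\log\frac{1+\kappa}{1+\kappa Q},$$
which equals $\frac12\log\frac1{1-P}$ when $\kappa=\infty$.

**The censor's test.** Joint security was used only in (11). So an individually secure system that beats the upper bound must change the mean of $\langle X_i,X_l\rangle\langle G_i,G_l\rangle$ for some pair. A censor who knows the models can compute this statistic in linear time.

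The proof also tolerates errors of size $o(n)$ in (6) and (11), since they change its constants by $o(1)$. If the encoders' outputs are polynomially bounded, an error that is not $o(n)$ yields a non-negligible distinguishing advantage. The censor clips the relevant statistic at a large polynomial and accepts with a probability affine in the result. For such encoders, the upper bound therefore holds under computational joint security as well.

#### 3.3.5 Capacity under Individual Security

**Theorem 2.** In the setting of Definitions 1–4, fix $0<P<1$ and $N>0$. As $K\to\infty$,
$$C_{\rm ind}=\frac P2\log\frac K{\log K}+O(1),$$
where the constant depends only on $P$ and $N$.

*Proof.* For the lower bound, take $\delta=P-1/\log K$ in (3).

For the upper bound it suffices to bound $\mathcal I_1$, by data processing if $N\ge1$ and by (7) if $N<1$. Let $C^\circ$ be the matrix $C$ at $L_0=K^{1/3}$, and put
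$$\omega=1-\frac1n\mathbb E\operatorname{Tr}C^\circ\in[0,1],\qquad w=\max(\omega,K^{-1/9}),\qquad t_0=Kw.$$
We show that a small $\omega$ leaves little power for the messages, while a large $\omega$ leaves few quiet dimensions.

*Noise above $t_0$.* For $t\ge t_0$, use (8) with $L=L_0$ and $r=K/t$. Since $K\le t^{9/8}$, we have $L(1+rL)/t\le2t^{-1/8}$. By (T1) and (9),
$$h(Y_{t_0}\mid\Xi)\ge\tfrac12\,\mathbb E\log\det\big(2\pi e(t_0I+KC^\circ)\big)-O(n).$$
With $\Sigma=\frac1K\sum_i\operatorname{Cov}(X_i\mid k)$, the Gaussian maximum-entropy bound gives
$$h(Y_{t_0}\mid k)\le\tfrac12\,\mathbb E\log\det\big(2\pi e(t_0I+K\Sigma)\big).$$

Let $C^*=\mathbb E[C^\circ\mid k]$. The law of total covariance gives $\Sigma\succeq C^*$, so $\mathbb E\|\Sigma-C^*\|_1\le\omega n$.

Each $C_i$ depends only on $(k,m_i)$, so these matrices are independent given $k$. They satisfy $0\preceq C_i\preceq L_0I$, and hence $\mathbb E\|C_i\|^2\le L_0n$. It follows that $\mathbb E\|C^\circ-C^*\|_1\le n\sqrt{L_0/K}=nK^{-1/3}$.

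On positive semidefinite matrices, $M\mapsto\log\det(t_0I+KM)$ is $(K/t_0)$-Lipschitz for $\|\cdot\|_1$. Therefore
$$\mathcal I_{t_0}\le\frac{n(\omega+K^{-1/3})}{2w}+O(n)=O(n).\tag{12}$$

*Noise below $t_0$.* For $1\le t\le t_0$, take $L=t^{1/3}\le L_0$ and $r=\min(K/t,\,t^{1/6})$. Let $\lambda$ be a uniformly chosen eigenvalue of the random matrix $C$.

Estimation error increases with $L$, so $\mathbb E\lambda\le1-\omega$. By (6) and (10), $\mathbb E\sqrt\lambda\ge\frac1n\mathbb E\operatorname{Tr}B\ge\sqrt Q-t^{-1/6}$. Cauchy–Schwarz now gives
$$Q-2t^{-1/6}\le(\mathbb E\sqrt\lambda)^2\le\mathbb E\frac{r\lambda}{1+r\lambda}\cdot\mathbb E\Big(\lambda+\frac1r\Big)\le(1-\beta)(1-\omega)+\frac1r.$$
Multiply by $1+\omega$ and use $1/r\le t/K+t^{-1/6}$. This yields
$$\beta\le P-Q\omega+6t^{-1/6}+2t/K.$$
The last term of (8) is at most $3t^{-1/12}\sqrt{\Delta(t)}$. Integrating and using (7), (9) and (12), we obtain
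$$\frac{\mathcal I_1}n\le\frac12(P-Q\omega)\log(Kw)+O(1).$$

Since $0\le w-\omega\le K^{-1/9}$ and $w\log w$ is bounded, the right side equals
$$\tfrac12\big(P\log K+P\log w-Qw\log K\big)+O(1).$$
Over $w>0$, the bracket is largest at $w=P/(Q\log K)$, which gives the claimed bound. ∎

The common key is essential here. If the speakers use independent keys, individual security implies joint security, and Theorem 1 applies.

## 4. Comparison with Existing Results

The table shows the total capacity for fixed $P$ and $N$ as $K$ grows.

| Receiver | Security | Models | Total capacity |
|---|---|---|---|
| Knows the models | Joint | Gaussian models (5) | $\frac12\log K+O(1)$ |
| Model-free | Individual | Worst admissible | $\frac P2\log\frac K{\log K}+O(1)$ |
| Model-free | Joint | Worst admissible | $\Theta(1)$ |

The first row is classical: the receiver subtracts the means and faces an ordinary Gaussian multiple-access channel. Our upper bounds use the same Gaussian models, so the gap between the first and last rows comes entirely from the receiver's lack of a model. For one sender with a Gaussian host, Costa's theorem [13] says that this ignorance costs nothing.

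The dirty multiple-access results do not determine the last two rows. The bound $\frac12\log(1+P/N)$ of [14] assumes infinitely strong interference, and Theorem 2 exceeds it by an unbounded amount at finite power. The approximation in [15] has a $K$-dependent gap and no security constraint, so it cannot distinguish the two rows. The steganographic capacity results in [9–11] concern a single sender.

## 5. Conclusion

For additive mixtures of real-valued signals, we determined the asymptotic capacity of the multi-speaker scenario proposed in [1]. Against a censor who compares recordings, a crowd has bounded total capacity, and independent inverse-transform sampling is optimal up to $O(N^{-1/6})$. Against a censor who inspects one speaker, a common secret subspace raises the capacity to $\frac P2\log(K/\log K)+O(1)$.

The constant in Theorem 1 is not optimized, and at fixed $N$ both capacities are determined only up to an additive constant. We do not know an efficient encoder for Construction 2 on general models. The results also do not cover discrete tokens, speakers who overhear one another, or the capacity against a censor who hears only the mixture.

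## Appendix A. Proof of Lemma 3

### A.1 Intuition

Write $\Pi=\Pi_0O$, where $O$ is Haar and $\Pi_0$ keeps the first $d$ coordinates. We reveal $O$ one vector at a time, slicing $E$ until it has small diameter.

If much of $E$ lies far out in some direction, we move in that direction. This costs almost no volume, but it creates an error in the projection. If there is no such direction, then $E$ has large slices in most directions. We may then choose the *image* of our next move, and we use that freedom to reduce the error. A potential function shows that the error is repaid before the volume runs out.

### A.2 The State

Put $\lambda=\delta/(1-\delta)$. Choose a small $\eta>0$, then a much smaller $\gamma>0$, and set $\epsilon=\gamma^2$. After $s$ rounds we maintain the following.

- There are orthonormal vectors $e_1,\dots,e_s$, whose images $f_i=Oe_i$ have been revealed.
- There are points $c=\sum_i\alpha_i'e_i$ and $y=\sum_i\alpha_if_i$.
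- A Borel set $E_s\subseteq E$ lies in $c+\{e_1,\dots,e_s\}^\perp$, within distance $\sqrt v$ of $c$. We write $p=p(E_s)\le v$, computed in dimension $n-s$.
- A vector $z\perp f_1,\dots,f_s$ satisfies $\Pi_0(y+z)=u+o(1)$. We write $q=|z|^2$.

Initially $E_0=E$, $c=y=0$, $v=1$ and $z=(u,0)$. We stop when a round ends with $v\le\eta$.

Given the revealed pairs, $O$ is a Haar isometry between the two orthogonal complements. So for any new unit vector $e$, the image $Oe$ is uniform on the remaining sphere. Likewise $O^{-1}f$ is uniform for any new unit vector $f$.

The number of rounds will be bounded independently of $n$, and $p$ will stay bounded below. All $o(1)$ terms and failure probabilities are then uniform over the possible states. The argument can thus be read as a backward induction on the conditional probability of the event in the lemma, so the choices need not be measurable.

We use one slicing fact. Suppose that at least a fraction $\phi\ge e^{-O(n)}$ of the volume of $E_s$ has $\langle x-c,e\rangle$ in a given interval. By Fubini's theorem, some slice $\langle x-c,e\rangle=\alpha'$ in that interval has volume at least $\phi\operatorname{vol}(E_s)/2$. Taking this slice as $E_{s+1}$ gives
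$$p'\ge\phi^{2/n}p-o(1),\qquad v'=v-\alpha'^2.\tag{13}$$

### A.3 One Round

First split $[0,v]$ into $n$ equal intervals. Keep the part of $E_s$ on which $|x-c|^2$ lies in the interval carrying the most volume, and lower $v$ to that interval's upper endpoint. This decreases $p$ by $o(1)$ and ensures that $|x-c|^2=v-o(1)$ throughout $E_s$.

**Forward round.** Suppose that, for some unit vector $e\perp e_1,\dots,e_s$, at least a fraction $e^{-\epsilon n}$ of $E_s$ satisfies $\langle x-c,e\rangle\ge\sqrt{\gamma v}$. Slice there and set $\alpha=\alpha'$. By (13),
$$p'\ge e^{-2\epsilon}p-o(1),\qquad v'=v-\alpha^2\le(1-\gamma)v.$$

Reveal $f=Oe$, and write $f=f^++f^-$, where $f^+$ is its part in the first $d$ coordinates. Put $\hat z=-f^++\lambda f^-$, so that $\Pi_0(f+\hat z)=0$.

With probability $1-o(1)$, we have $|f^+|^2=\delta+o(1)$, and both $f$ and $\hat z$ have inner product $o(1)$ with each of $z,f_1,\dots,f_s$. In that case $\langle\hat z,f\rangle=o(1)$ and $|\hat z|^2=\lambda+o(1)$.

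Let $z'$ be the projection of $z+\alpha\hat z$ onto $\{f_1,\dots,f_s,f\}^\perp$. The invariants are preserved, and
$$q'=q+\lambda\alpha^2+o(1).$$

**Backward round.** Suppose that no such $e$ exists, and put $\alpha=\sqrt{\epsilon v}$. If $q<\alpha^2$, first lengthen $z$ to norm $\alpha$ by adding a vector of $\ker\Pi_0$ orthogonal to $z,f_1,\dots,f_s$.

Choose a unit vector $f\perp f_1,\dots,f_s$ with $\langle z,f\rangle=\alpha$, and set $z'=z-\alpha f$. Then $z'\perp f$, the value of $\Pi_0(y+z)$ is unchanged, and
$$q'=\max(q-\alpha^2,0).$$
Reveal $e=O^{-1}f$.

Let $\phi=(1-\epsilon)^{n/2}$, which is at least $e^{-0.6\epsilon n}$. We claim that, with probability $1-o(1)$, at least a fraction $\phi$ of $E_s$ satisfies
$$|\langle x-c,e\rangle-\alpha|\le3\sqrt\gamma\,\alpha.\tag{14}$$

To see this, let $\theta$ be uniform on the unit sphere of $\{e_1,\dots,e_s\}^\perp$. The cosine $\tau$ of its angle with a fixed vector has density proportional to $(1-\tau^2)^{(n-s-3)/2}$. For $x\in E_s$, consider the event
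$$|\langle x-c,\theta\rangle-\alpha|\le\sqrt\gamma\,\alpha.$$
It contains a fixed interval of positive cosines strictly below $\sqrt\epsilon$, so for large $n$ it has probability at least $4\phi$. Let $\Theta$ be the set of $\theta$ for which the event holds on at least a fraction $2\phi$ of $E_s$. By averaging, $\Theta$ has measure at least $2\phi$.

Apply (T3) to the distance from $\Theta$. Its median is at most $\sqrt{1.2\epsilon}+o(1)$. So, with probability $1-o(1)$, some $\theta\in\Theta$ has $|e-\theta|\le2\sqrt\epsilon$.

The forward condition fails in both directions $\pm(e-\theta)$. Hence all but a fraction $2e^{-\epsilon n}\le\phi$ of $E_s$ satisfies
$$|\langle x-c,e-\theta\rangle|\le2\sqrt{\epsilon\gamma v}=2\sqrt\gamma\,\alpha.$$
This proves (14). Slicing by (13), we obtain
$$p'\ge(1-\epsilon)p-o(1),\qquad|\alpha'-\alpha|\le3\sqrt\gamma\,\alpha,\qquad\alpha'^2\ge(1-6\sqrt\gamma)\alpha^2\ge\alpha^2/2.$$

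### A.4 Accounting

Let $\ell=1+\log(1/\eta)$. A forward round multiplies $v$ by at most $1-\gamma$, and a backward round multiplies it by at most $1-\epsilon/2$. So there are at most $\ell/\gamma$ forward rounds and $2\ell/\epsilon$ backward rounds. This bounds the number of rounds and keeps $p$ bounded below, as promised. Also $\sum_i\alpha_i^2\le2\sum_i\alpha_i'^2\le2$, which keeps $q$ bounded.

Up to $o(1)$, trimming does not decrease $p/v$. Neither does a forward round, since $e^{-2\gamma^2}\ge1-\gamma$. A backward round multiplies $p/v$ by at least
$$\frac{1-\epsilon}{1-\epsilon+6\sqrt\gamma\,\epsilon}-o(1)\ge e^{-7\sqrt\gamma\,\epsilon}-o(1).$$
For small $\gamma$, we therefore have throughout
$$p/v\ge P_0e^{-14\sqrt\gamma\,\ell}-o(1)>\delta.\tag{15}$$

Now consider the potential
$$\Psi=q+\lambda v-(1+\lambda)p.$$
Initially $\Psi\le|u|^2-(P_0-\delta)/(1-\delta)\le0$. Up to $o(1)$, it changes as follows.

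- Trimming does not increase $\Psi$.
- A forward round leaves $q+\lambda v$ unchanged, so $\Psi$ increases by at most $2(1+\lambda)\epsilon$.
- A backward round with $q\ge\alpha^2$ increases $\Psi$ by at most $-\alpha^2-\lambda\alpha'^2+(1+\lambda)\epsilon p$. Since $\epsilon p\le\epsilon v=\alpha^2$, this is at most $6\lambda\sqrt\gamma\,\alpha^2$.
- A backward round with $q<\alpha^2$ ends with $q'=0$. Then $\Psi'=(\delta v'-p')/(1-\delta)<0$ by (15).

At the end,
$$\Psi\le\psi+o(1),\qquad\text{where }\ \psi=2(1+\lambda)\gamma\ell+12\lambda\sqrt\gamma.$$
Since $p\le v\le\eta$, we get $q\le\Psi+p\le\psi+\eta+o(1)$.

Take any $x$ in the final set, which has positive volume in its affine space. By orthonormality, $|Oc-y|^2=\sum_i(\alpha_i'-\alpha_i)^2\le18\gamma$. Therefore, with probability $1-o(1)$,
$$|\Pi x-u|\le|x-c|+|Oc-y|+|z|+o(1)\le\sqrt\eta+\sqrt{18\gamma}+\sqrt{\psi+\eta}+o(1).$$
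Choosing first $\eta$ and then $\gamma$ small enough makes this less than $\zeta$. ∎
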